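# KERNEL RL BELOW THE γ√T RATE, WITHOUT CLOSURE OR BELLMAN EMBEDDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider episodic reinforcement learning in which the optimal value functions lie in, or near, a ball of a state RKHS. A recent paper states a regret bound of order $H^2\gamma\sqrt T$ for this problem, where $\gamma$ is the information gain, under a Bellman-embedding assumption. We obtain $\tilde O(H^{3/2}\gamma^{3/4}\sqrt T)$, with logarithmic dependence on the number of actions, even for adaptively chosen initial states. A lower bound shows that the exponent $3/4$ is optimal in our setting. With a fixed initial state we obtain the kernel-bandit rate $\tilde O(\sqrt{\gamma T})$ for every fixed horizon. Both bounds also hold when the embedding assumption is replaced by realizability of one Bellman image per step, provided $\gamma$ includes the information gain of the state kernel. An unknown approximation error $\varepsilon$ adds $2(H-1)T\varepsilon$, and this coefficient is sharp. The guarantees are statistical: the learner comes from a minimax argument and is not computationally efficient.

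## 1 INTRODUCTION

Optimistic methods for kernel RL multiply a sum of posterior widths, of order $\sqrt{\gamma T}$, by a confidence multiplier. In Yang et al. (2020) the multiplier contains a covering number. Chowdhury & Oliveira (2023) reduce it to $\sqrt\gamma$ by assuming optimistic closure. The paper *On kernel RL without optimistic closure* (Anonymous), called [KOVI] below, assumes a restricted Bellman embedding (RBE) instead. Its Theorem 5.1 states

$$R(T)\le\tilde O\Big(H^2B\big(\sqrt\rho\,U+\sigma\sqrt{\gamma/\rho}\big)\sqrt{T\gamma}\Big)+HT\varepsilon_B .$$

This is vacuous once $\gamma\ge\sqrt T$, whereas kernel bandits admit regret $\tilde O(\sqrt{\gamma T})$ (Valko et al., 2013). Closing gaps of this kind is the subject of Vakili (2024).

We avoid regressing value functions altogether. By the minimax theorem it suffices to do well under every prior. Under a prior, the learner knows the predictive law of its next episode and can plan in it. What remains is to bound the Bellman residual of the *true* optimal values in this predictive model. A weighted sum of observed transitions does this, at a price determined by how much the weights reveal about the unknown environment. We give two ways to make that price much smaller than $\gamma$.

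Our contributions are as follows.

(1) **A smaller power of the information gain.** For arbitrary initial states the regret is $\tilde O(H^{3/2}\gamma^{3/4}\sqrt T)$. It is never more than $\tilde O(H^{5/4}\gamma\sqrt T)$, however many actions there are (Theorem 5.1(a)).

(2) **The bandit rate.** For a fixed initial state and a fixed horizon, the regret is $\tilde O(\sqrt{\gamma T})$ (Theorem 5.1(b)).

(3) **No Bellman embedding.** RBE requires the Bellman images of a whole ball to lie in the state-action RKHS. We need this for only one function per step.

(4) **Lower bounds.** The exponent $3/4$ and the coefficient of the approximation error cannot be reduced (Theorem 5.2 and Section 6).

## 2 PROBLEM SETUP AND ASSUMPTIONS

The MDP has horizon $H\ge2$, state-action space $\mathcal Z=\mathcal S\times\mathcal A$, known rewards $r_h:\mathcal Z\to[0,1]$ and unknown transitions $P_h$. The optimal values are measurable and satisfy $V_h^*(s)=\sup_a[r_h+P_hV^*_{h+1}](s,a)$, with $V^*_{H+1}=0$.

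An *environment* consists of the transitions and a rule for choosing the initial states $s_{1,t}$. The rule may be randomized, and it may depend on the transitions and on all past play. Policies may be history dependent. The regret is

$$R(T)=\sum_{t=1}^T\big(V_1^*(s_{1,t})-V_1^{\pi_t}(s_{1,t})\big).$$

**RKHS structure.** Let $k$ on $\mathcal Z$ and $\ell$ on $\mathcal S$ be measurable kernels bounded by one, with canonical feature maps $\psi$ and $\phi$. The information gain is $\gamma_k(T,\rho)=\sup\frac12\log\det(I+\rho^{-1}K_T)$, where $K_T$ ranges over Gram matrices of $T$ points. Define $\gamma_\ell$ likewise. For known radii $B,C\ge1$, put

$$\varepsilon=\max_{2\le h\le H}\ \inf\big\{\|V-V_h^*\|_\infty:\ \|V\|_{\mathcal H_\ell}\le B,\ \|P_{h-1}V\|_{\mathcal H_k}\le C\big\}. \tag{1}$$

The learner does not know $\varepsilon$. *Realizability* means $\varepsilon=0$.

**Assumption 2.1 (Finite resolution).** *There are known measurable roundings $s\mapsto[s]$ and $a\mapsto[a]$ onto finite subsets $\mathcal S_0$ and $\mathcal A_0$, which they fix. With $[z]=([s],[a])$, each of $\|\phi(s)-\phi([s])\|$, $\|\psi(z)-\psi([z])\|$ and $|r_h(z)-r_h([z])|$ is at most $T^{-1/2}$.*

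Write $A=|\mathcal A_0|$ and $N=|\mathcal S_0||\mathcal A_0|$. The assumption holds for finite spaces, and for compact metric spaces with continuous kernels and rewards. For Hölder kernels and rewards on $[0,1]^d$, one has $\log N=O(d\log T)$.

The next condition is the assumption of [KOVI]. For us it is optional.

**Assumption 2.2 (RBE).** *For a known $U$, there are operators $M_h:\mathcal H_k\to\mathcal H_\ell$ with $\|M_h\|_{\rm HS}\le U$ and $[P_hV](z)=\langle V,M_h\psi(z)\rangle$ for all $V\in\mathcal H_\ell$ and all $z$.*

**Remark 2.3.** Under RBE, take $C=\max(1,U)B$. The second constraint in (1) is then automatic. Hence $\varepsilon$ is at most the error $\varepsilon_B=\max_h\inf_{\|V\|\le B}\|V-V_h^*\|_\infty$ of [KOVI].

**Notation.** Fix $\rho\ge1$ and $\delta\in(0,1)$. Let $\iota=\log(20HT/\delta)$ and $D=\sqrt2(B+C)$. Set

$$\Gamma=\begin{cases}\rho+\iota+\gamma_k(T,\rho)+\gamma_\ell(T,\rho)&\text{in general},\\ \rho+(1+U^2)\big(\iota+\gamma_k(T,\rho)\big)&\text{as an alternative under RBE.}\end{cases} \tag{2}$$

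The letter $c$ denotes positive absolute constants that may change from line to line.

## 3 A CONFIDENCE BOUND FOR THE PREDICTIVE MODEL

In this section the environment is drawn from a known, finitely supported prior. The learner observes only rounded states and plays actions in $\mathcal A_0$. A *policy* is a deterministic history-dependent rule of this kind, so there are finitely many.

Let $\mathcal F_t$ be generated by the earlier policies, the earlier rounded trajectories and $[s_{1,t}]$. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The learner draws $\pi_t$ from an $\mathcal F_t$-measurable distribution $p_t$, which is arbitrary for now.

**The predictive model.** Let $\tau=(s_1,a_1,\dots,s_h,a_h)$ be a rounded history. Define $\omega_t(\tau)$ as the probability, given $\mathcal F_t$, that playing its actions in episode $t$ would produce its states. Define $\omega_t(\tau,s')$ in the same way, with one more state.

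The predictive model moves from $\tau$ to $s'$ with probability $\omega_t(\tau,s')/\omega_t(\tau)$, taken to be uniform when $\omega_t(\tau)=0$. Write $\bar{\mathbb E}_t^\pi$ for expectation in this model under a policy or a mixture of policies. A history consistent with $\pi$, written $\tau\sim\pi$, has probability $\omega_t(\tau)$. Given $\mathcal F_t$, the rounded episode $t$ has exactly the law of this model under $p_t$.

**Transition features.** Define

$$X(z,s')=\tfrac1{\sqrt2}\big(\psi(z),-\phi(s')\big)\in\mathcal H_k\oplus\mathcal H_\ell .$$

Let $x_t(\tau)$ be the predictive mean of $X(z_h,s')$ given $\tau$. These vectors have norm at most one and span a finite-dimensional space. Let $X_{t,h}$ be the feature of the rounded transition observed at step $h$ of episode $t$, and let $x_{t,h}$ be $x_t$ at the observed history. Inside $\bar{\mathbb E}_t$ we abbreviate $x_t(\tau_h)$ to $x_h$. Put

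$$\Sigma_{t,h}(p)=\bar{\mathbb E}_t^{p}[x_hx_h^\top],\qquad \Omega_{t,h}=\Sigma_{t,h}(p_t)+\tfrac\rho TI,\qquad \Lambda_{t,h}=\rho I+\sum_{j<t}x_{j,h}x_{j,h}^\top .$$

**The comparator.** For each environment fix $V_2,\dots,V_H$, feasible in (1), with errors at most $\varepsilon+T^{-1/2}$. Put $V_{H+1}=0$, $w_h=P_hV_{h+1}$ and $\xi_h=\sqrt2(w_h,V_{h+1})$. Then

$$\|\xi_h\|\le D,\qquad \xi_H=0,\qquad\langle\xi_h,X(z,s')\rangle=w_h(z)-V_{h+1}(s').$$

Let $\pi^\circ$ be greedy for $r_h+w_h$ on $\mathcal S_0\times\mathcal A_0$. Both $\xi$ and $\pi^\circ$ belong to the true environment and are held fixed inside $\bar{\mathbb E}_t$.

**Proposition 3.1 (Optimal value in the predictive model).** *For every $t$,*

$$V_1^*(s_{1,t})\le\bar{\mathbb E}_t^{\pi^\circ}\sum_h\big[r_h+\langle\xi_h,x_h\rangle\big]+2(H-1)\varepsilon+\frac{H(3+C)}{\sqrt T}.$$

*Proof.* Let $\hat V_h(s)=\max_{a\in\mathcal A_0}(r_h+w_h)(s,a)$ and $e_h=\|V_h-V_h^*\|_\infty$, so that $e_{H+1}=0$. For every $s$,

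$$\hat V_h([s])\ge V_h^*(s)-e_{h+1}-(1+C)T^{-1/2}.$$

The expectation in the statement equals $\hat V_1([s_{1,t}])+\bar{\mathbb E}_t^{\pi^\circ}\sum_{h=2}^H(\hat V_h-V_h)(s_h)$. It is therefore at least $V_1^*(s_{1,t})-2\sum_{h=2}^He_h-H(1+C)T^{-1/2}$. ∎

**Two filtrations.** Fix $h$ and consider the moments just before the states $s_{h+1,t}$ are drawn. The *learner's filtration* records what the learner has seen by then. The *full filtration* also records the environment and the unrounded past.

Call an adapted Hilbert-valued sequence $(\zeta_t)_{t\le T}$ a *$\sigma$-noise* if $\|\zeta_t\|\le\sigma$ and its conditional mean has norm at most $\sigma/\sqrt T$. The definitions and Assumption 2.1 give:

- (N1) $X_{t,h}-x_{t,h}$ is a $2$-noise for the learner's filtration.
- (N2) $\langle\xi_h,X_{t,h}\rangle$ is a $D$-noise for the full filtration.

For a $\sigma$-noise, predictable vectors $f_t$, and fixed $\lambda>0$ and $u\ge1$, with probability at least $1-e^{-u}$,

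$$\sum_t\langle f_t,\zeta_t\rangle\le\lambda\sum_t\|f_t\|^2+2\sigma^2u/\lambda. \tag{3}$$

Indeed, Hoeffding's lemma and Markov's inequality bound the centered sum by $\frac\lambda2\sum\|f_t\|^2+\sigma^2u/\lambda$. The conditional means add at most $\frac\lambda2\sum\|f_t\|^2+\sigma^2/(2\lambda)$.

**Lemma 3.2 (Dimension and residual bounds).** *For each $h$, with probability at least $1-7e^{-\iota}$,*

$$\log\det\frac{\Lambda_{T+1,h}}\rho\le c\Gamma,\qquad\sum_t\log\det\frac{T\Omega_{t,h}}\rho\le cT\Gamma,\qquad\sum_t\langle\xi_h,x_{t,h}\rangle^2\le cD^2\Gamma .$$

The proof is in Appendix B. The lemma controls residuals along the learner's own trajectories. The next theorem controls them in other directions $v_t$.

Fix $h$, $\eta>0$ and $u\ge1$. Given vectors $v_1,\dots,v_T$, let $\alpha_t(x)$ be $\eta\langle v_t,\Omega_{t,h}^{-1}x\rangle$ clipped to $[-\frac14,\frac14]$, and put $\alpha_t=\alpha_t(x_{t,h})$. Holding $v_t$ fixed inside $\bar{\mathbb E}_t$, define the events

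$$\mathcal E_1:\quad\Big\|\sum_t\big(\alpha_tX_{t,h}-\bar{\mathbb E}_t^{p_t}[\alpha_t(x_h)x_h]\big)\Big\|+\sum_t\alpha_t^2\le1+u+4\sum_t\bar{\mathbb E}_t^{p_t}[\alpha_t(x_h)^2],$$

$$\mathcal E_2:\quad\sum_t\alpha_t\langle\xi_h,X_{t,h}\rangle\le D\sum_t\alpha_t^2+2Du .$$

**Theorem 3.3 (Confidence bound for predictive residuals).** *On $\mathcal E_1\cap\mathcal E_2$,*

$$\sum_t\langle\xi_h,v_t\rangle\le\frac{D(\rho+4u)}\eta+6D\eta\sum_t\|v_t\|^2_{\Omega_{t,h}^{-1}}. \tag{4}$$

*If each $v_t$ is $\mathcal F_t$-measurable, then $\Pr(\mathcal E_1^c)\le e^{-u}$. If each $v_t$ is determined by $\mathcal F_t$, the environment and auxiliary randomness independent of the interaction, then $\Pr(\mathcal E_2^c)\le e^{-u}$.*

*Proof.* **The inequality.** Write $\Omega=\Omega_{t,h}$ and $q_t=\eta^2\|v_t\|^2_{\Omega^{-1}}$. The unclipped weight $\tilde\alpha$ satisfies

$$\bar{\mathbb E}_t^{p_t}\tilde\alpha^2\le q_t,\qquad\bar{\mathbb E}_t^{p_t}[\tilde\alpha x_h]=\eta v_t-\eta\tfrac\rho T\Omega^{-1}v_t .$$

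The last vector has norm at most $\sqrt{q_t\rho/T}\le q_t+\rho/T$. Clipping changes $\tilde\alpha$ by at most $\tilde\alpha^2$. Hence

$$\big\|\eta v_t-\bar{\mathbb E}_t^{p_t}[\alpha_t(x_h)x_h]\big\|\le2q_t+\rho/T .$$

Pair with $\xi_h$, sum over $t$ and apply the two events. This gives $\eta\sum_t\langle\xi_h,v_t\rangle\le D(\rho+1+3u+6\sum_tq_t)$, which implies (4).

**The probabilities.** The claim for $\mathcal E_2$ is (3) applied to (N2) with $\lambda=D$.

For $\mathcal E_1$, let $d_t=\alpha_tX_{t,h}-\mathbb E_t[\alpha_tX_{t,h}]$. Then $\|d_t\|\le\frac12$ and $\mathbb E_t\|d_t\|^2\le\mathbb E_t\alpha_t^2$. Put $\Phi(f)=\sqrt{1+\|f\|^2}$, $f_t=\sum_{j<t}d_j$ and

$$Y_t=\langle f_t,d_t\rangle/\Phi(f_t)+\tfrac12\|d_t\|^2+\alpha_t^2 .$$

Concavity of the square root gives $\Phi(f_{T+1})+\sum_t\alpha_t^2\le1+\sum_tY_t$. Also $\mathbb E_tY_t\le\frac32\mathbb E_t\alpha_t^2$. Since $|Y_t|\le\frac54\|d_t\|+\frac14|\alpha_t|\le1$, we have $\mathbb E_tY_t^2\le\frac94\mathbb E_t\alpha_t^2$. Using $e^y\le1+y+y^2$ on $[-1,1]$, we obtain $\mathbb E_te^{Y_t}\le\exp(4\mathbb E_t\alpha_t^2)$. Markov's inequality completes the proof. ∎

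With a fixed initial state, the predictive models also overlap substantially over time. Put $u_0=H\log N+\iota$ and $\omega^*(\tau)=\max_{t\le T}\omega_t(\tau)$.

**Lemma 3.4 (Overlap of the predictive models).** *Suppose every episode starts at the same state. With probability at least $1-He^{-\iota}$, simultaneously for all policies $\pi$ and all $h$,*

$$\sum_{\tau\sim\pi,\ |\tau|=h}\omega^*(\tau)\,\mathbf 1\{\omega^*(\tau)\ge e^{-u_0}\}\le(3u_0)^{2(h-1)}.$$

The proof is in Appendix C.

## 4 ALGORITHM: PREDICTIVE PLANNING WITH A LOG-DETERMINANT BONUS

The algorithm has a parameter $J$, specified in Theorem 5.1. For a sufficiently large absolute constant $c_1$, set

$$\eta=\sqrt{J/(\Gamma T)},\qquad\beta=6D\eta,\qquad b=c_1D\sqrt J .$$

Given a prior, episode $t$ proceeds as follows.

1. **Predict.** Observe $[s_{1,t}]$, and compute $\omega_t$ and $x_t$.
2. **Plan.** Choose a distribution $p_t$ over policies that maximizes
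$$\bar{\mathbb E}_t^p\sum_h\big[r_h+b\|x_h\|_{\Lambda_{t,h}^{-1}}\big]+\beta\sum_h\log\det\big(I+\tfrac T\rho\Sigma_{t,h}(p)\big).$$
3. **Interact.** Draw $\pi_t\sim p_t$ and run it.

Define

$$G_t(\pi)=\bar{\mathbb E}_t^\pi\sum_h\Big[r_h+b\|x_h\|_{\Lambda_{t,h}^{-1}}+\beta\|x_h\|^2_{\Omega_{t,h}^{-1}}\Big].$$

The derivative of the planning objective at $p_t$, in the direction of $\pi$, is $G_t(\pi)-G_t(p_t)$. Therefore

$$G_t(\pi)\le G_t(p_t)\quad\text{for every policy }\pi. \tag{5}$$

**Proposition 4.1 (Removing the prior).** *Assign a regret threshold to each environment in a class. Suppose that for every finitely supported prior, some learner of the above type exceeds the threshold with probability at most $\delta$. Then a single randomized learner does so in every environment of the class.*

*Proof.* There are finitely many deterministic learners on rounded observations for $T$ episodes, and every randomized learner is a mixture of them. For an environment $e$, the mixtures with failure probability at most $\delta$ form a closed subset $\mathcal K_e$ of a simplex. By von Neumann's minimax theorem, any finitely many of the sets $\mathcal K_e$ intersect. By compactness, they all intersect. ∎

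## 5 REGRET ANALYSIS

**Theorem 5.1 (Regret without closure).** *Let Assumption 2.1 hold and let $\Gamma$ be as in (2). In each case below there is a learner, not depending on $\varepsilon$, such that in every environment, with probability at least $1-\delta$,*

$$R(T)\le c\,(B+C)\,H\sqrt{J\,\Gamma\,T}+2(H-1)T\varepsilon .$$

*(a) For arbitrary, adaptively chosen initial states,*

$$J=\rho+\sqrt{H\Gamma L},\qquad L=\min\{\Gamma,\ H\log A+\iota\}.$$

*(b) For a fixed initial state,*

$$J=(\rho+u_0)(3u_0)^{2H-4},\qquad u_0=H\log N+\iota .$$

With $\rho=1$, the first term in case (a) is at most

$$c(B+C)\sqrt T\,\min\Big\{H^{3/2}\Gamma^{3/4}(\log A+\iota)^{1/4},\ H^{5/4}\Gamma\Big\}.$$

The number of states does not appear in this bound.

*Outline; the full proof is in Appendix D.* We would like to apply (4) to $v_t=\bar{\mathbb E}_t^{\pi^\circ}x_h$ and then use (5). The obstacle is that $\pi^\circ$ depends on the environment, so this $v_t$ is not $\mathcal F_t$-measurable.

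In case (a), we replace $\pi^\circ$ by a policy computed from the residuals $\langle\xi_h,x_{j,h}\rangle$ blurred by Gaussian noise of scale $K$. The blurring enlarges the widths by a factor of about $K\sqrt L$. By Lemma 3.2, the blurred residuals carry only about $HD^2\Gamma/K^2$ nats, and a change of measure charges this amount to $u$. Balancing the two costs gives the extra factor $\Gamma^{1/4}$.

In case (b), we apply (4) separately to each history. Lemma 3.4 lets us add the resulting bounds over the histories of $\pi^\circ$.

**Theorem 5.2 (The exponent 3/4 is necessary).** *For all sufficiently large $d$ and all $T\ge d^7$, there is a family of environments with the following properties.*

- *They satisfy Assumptions 2.1 and 2.2, with $H=2$, $A=d$, $B=C=U=1$ and $\varepsilon=0$.*
- *Their kernels satisfy $\gamma_k(T,1)+\gamma_\ell(T,1)=O(d\log T)$.*
- *Every learner has $\mathbb ER(T)\ge c\,d^{3/4}\sqrt T$ in one of them.*

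The proof is in Appendix E. The initial states in this family are chosen adaptively.

**Remark 5.3 (Independent initial states).** Case (b) extends to i.i.d. initial states when $V_1^*$ is also within $\varepsilon$ of the state ball, as [KOVI] requires. Prepend a zero-reward step that moves from every pair to the initial distribution, and replace $k$ by $(1+k)/2$. Bellman images at the new step are constants. The horizon becomes $H+1$, $C$ becomes $\sqrt2\max(B,C)$, and $U$ becomes $\sqrt2\max(1,U)$. The information gain grows by at most $\log(1+T)$.

## 6 DISCUSSION AND COMPARISONS

**Versus [KOVI].** Under RBE our bound involves only $\gamma_k$, and $\ell$ may be any bounded kernel. For constant $U$, $\sigma$ and $\rho$, case (a) saves a factor $H^{1/2}\gamma^{1/4}$, up to logarithms. Case (b) saves $\gamma^{1/2}$ at fixed horizon. We use no result of [KOVI]. Its proof defines $\varepsilon_B$ by a supremum (Lemma D.2), whereas its theorem uses an infimum, so our comparison is with the stated bound.

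**Polynomial information gain.** Suppose the information gains in (2) are $\tilde O((T/\rho)^\alpha)$ with $0<\alpha<1$, and that $\log N=O(\log T)$. For Matérn-$\nu$ kernels in dimension $d$, one has $\alpha=d/(2\nu+d)$ (Vakili et al., 2021). Under realizability and at fixed horizon, the exponents of $T$ are as follows.

| Bound | Choice of $\rho$ | Exponent of $T$ | Sublinear when |
|---|---|---|---|
| [KOVI] | $1$ | $\frac12+\alpha$ | $\alpha<\frac12$ |
| Theorem 5.1(a) | $T^{\alpha/(2+\alpha)}$ | $\frac{1+2\alpha}{2+\alpha}$ | $\alpha<1$ |
| Theorem 5.1(b) | $1$ | $\frac{1+\alpha}2$ | $\alpha<1$ |

**Agnostic setting.** The coefficient $2(H-1)$ is optimal even under RBE. Take $k\equiv\ell\equiv1$, states $\{0,1\}$ and reward $2\varepsilon s$, with $2H\varepsilon\le1$. At each step, one hidden action, uniform among $A$, leads to state $1$, and the others lead to state $0$. Every $V_h^*$ is within $\varepsilon$ of a constant, and $B=U=1$.

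A learner ever plays the hidden action of a given step with probability at most $T/A$. Its expected regret is therefore at least $2(H-1)T\varepsilon(1-T/A)$. Letting $A$ grow also shows that the term $HT\varepsilon_B$ of [KOVI] needs a larger constant when $H\ge3$.

**Relation to kernel bandits.** A $d$-armed Bernoulli bandit is an instance with $H=2$ and $\gamma=O(d\log T)$. Its minimax regret is $\Omega(\sqrt{dT})$ for $T\ge d$ (Auer et al., 2002), so the power of $\Gamma$ in case (b) is optimal. For Matérn kernels, case (b) gives the exponent $(\nu+d)/(2\nu+d)$, which is that of the bandit lower bound of Scarlett et al. (2017).

**Limitations.**

- The prior-free learner is an optimal mixed strategy in a very large game. We give no efficient implementation.
- The logarithmic factor in case (b) is raised to a power linear in $H$. We do not know whether $\mathrm{poly}(H)\sqrt{\gamma T}$ is attainable.
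- Our dependence on $U$ is a larger polynomial than the one in [KOVI], and we do not exploit small transition noise.
- Neither Theorem 5.1 nor Theorem 5.2 constrains $V_1^*$. Requiring it to be realizable too might allow a better rate for adaptive initial states.

## REFERENCES

Anonymous. On kernel RL without optimistic closure. ICLR submission. [KOVI]

P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: √T regret in one dimension. *COLT*, 2015.

Z. Chen, C. J. Li, A. Yuan, Q. Gu, M. Jordan. A general framework for sample-efficient function approximation in reinforcement learning. arXiv:2209.15634, 2022.

S. R. Chowdhury, R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. *ACML*, 2023.

V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. *NeurIPS*, 2007.

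V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: a structural framework for provable generalization in RL. *ICML*, 2021.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

S. Hart. Calibrated forecasts: the minimax proof. Preprint, 2022.

H. Hu, D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

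D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

S. Vakili. Open problem: order optimal regret bounds for kernel-based reinforcement learning. *COLT*, 2024.

S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.

G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. *NeurIPS*, 2023.

T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

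Z. Yang, C. Jin, Z. Wang, M. Wang, M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*, 2020.

## A REMARKS ON OTHER WORKS

**Realizable values.** Without RBE, our model is a kernel form of the linear $Q^*/V^*$ model of Du et al. (2021). The joint feature $X$ and the moment condition (N2) come from that work, which proves PAC bounds, including in an RKHS. Chen et al. (2022) report a sample complexity quadratic in the dimension $d$ for the linear model, which corresponds to regret $d\sqrt T$. Linearity of $Q^*$ alone does not give polynomial sample complexity (Weisz et al., 2021).

**Smooth transition densities.** Hu & Simchi-Levi (2026) determine the minimax regret when the transition densities themselves lie in a Sobolev RKHS. Their exponent is below the bandit exponent. Their assumption implies Bellman completeness and bounded occupancy densities, and we assume neither.

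**Sources of the techniques.**

- Passing from priors to worst-case guarantees follows Bubeck et al. (2015) and Lattimore & Szepesvári (2019). Using the predictive law as a forecast resembles the minimax proof of calibration (Hart, 2022).
- Log-determinant exploration appears in Foster et al. (2020), and inverse-covariance weights in Dani et al. (2007).
- Adding noise to limit information is standard in adaptive data analysis (Dwork et al., 2015; Russo & Zou, 2016).
- Lemma B.1 is a version of the recursion of Dani et al. (2008). Chowdhury & Oliveira (2023) prove an operator-valued bound of the same type.
- Lemma 3.4 adapts Doob's $L\log L$ argument to a quantity like the coverability of Xie et al. (2023).
- Letting $\rho$ grow with $T$ follows Whitehouse et al. (2023).
- The cost of adaptive covariates, which drives Theorem 5.2, was shown for regression by Lattimore (2023).

## B PROOF OF LEMMA 3.2

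**Lemma B.1.** *Let $\zeta_t$ be a $\sigma$-noise, and let $x_t$ be predictable with $\|x_t\|\le1$. Let $S_1$ be a Hilbert–Schmidt operator measurable at the start. Put*

$$\Lambda_t=\rho I+\sum_{j<t}x_jx_j^\top,\quad S_t=S_1+\sum_{j<t}x_j\zeta_j^\top,\quad W_t=\|\Lambda_t^{-1/2}S_t\|_{\rm HS}^2,\quad f_t=S_t^\top\Lambda_{t+1}^{-1}x_t .$$

*With probability at least $1-e^{-\iota}$,*

$$W_{T+1}+\tfrac12\sum_t\|f_t\|^2\le W_1+\sigma^2\big(\log\det(\Lambda_{T+1}/\rho)+16\iota\big).$$

*Proof.* With $q_t=\|x_t\|^2_{\Lambda_t^{-1}}$, the Sherman–Morrison formula gives

$$W_{t+1}=W_t-(1+q_t)\|f_t\|^2+2\langle f_t,\zeta_t\rangle+\frac{q_t}{1+q_t}\|\zeta_t\|^2 .$$

Sum over $t$ and apply (3) with $\lambda=\frac14$. Finally, $\sum_tq_t/(1+q_t)\le\sum_t\log(1+q_t)=\log\det(\Lambda_{T+1}/\rho)$. ∎

We now prove Lemma 3.2. Drop the index $h$, and write $\gamma_k,\gamma_\ell$ for the gains at $(T,\rho)$.

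**Step 1: From point sets to distributions.** Let $\Sigma$ be the second moment of any distribution on the convex hull of $\psi(\mathcal S_0\times\mathcal A_0)$. We claim

$$\log\det(I+T\Sigma/\rho)\le6\gamma_k. \tag{6}$$

Choose $z_1,\dots,z_T$ greedily, with $z_t$ maximizing $\|\psi(z)\|^2_{F_t^{-1}}$, where $F_t=\rho I+\sum_{j<t}\psi(z_j)\psi(z_j)^\top$. The maxima $q_t\le1$ are nonincreasing, so $Tq_{T+1}\le2\sum_{t\le T}\log(1+q_t)\le4\gamma_k$. By convexity, $T\operatorname{tr}(F_{T+1}^{-1}\Sigma)\le4\gamma_k$. The left side of (6) is at most

$$\log\det\big((F_{T+1}+T\Sigma)/\rho\big)\le\log\det(F_{T+1}/\rho)+T\operatorname{tr}(F_{T+1}^{-1}\Sigma)\le6\gamma_k .$$

The same argument applies to $\ell$.

**Step 2: The determinants in general.** Each predictive feature has the form $x=(\psi(z),-\nu)/\sqrt2$, with $\nu$ in the convex hull of $\phi(\mathcal S_0)$. It satisfies $xx^\top\preceq\psi\psi^\top\oplus\nu\nu^\top$. By (6), every log-determinant in the lemma is at most $6\gamma_k+6\gamma_\ell$.

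**Step 3: The determinants under RBE.** For any operator $M'$ of norm at most $U$, split $\sqrt2x=(\psi,-M'\psi)+(0,M'\psi-\nu)$. Then $xx^\top$ is dominated by the sum of the two outer products. By (6), any distribution of such vectors satisfies

$$\log\det\big(I+\tfrac T\rho\mathbb E\,xx^\top\big)\le6(1+U^2)\gamma_k+\tfrac T\rho\,\mathbb E\|\nu-M'\psi\|^2. \tag{7}$$

Write $X_t=(\psi_t,-\phi_t)/\sqrt2$ and $x_t=(\psi_t,-\nu_t)/\sqrt2$, and let $M$ be the true operator. The sequence $\phi_t-M\psi_t$ is a $(1+U)$-noise for the full filtration. The sequence $\phi_t-\nu_t$ is a $2$-noise for the learner's filtration.

*The cumulative determinant.* Let $\hat\nu_t$ be the ridge prediction of $\phi_t$ from the pairs $(\psi_j,\phi_j)_{j<t}$, with parameter $\rho$. Apply Lemma B.1 with regressors $\psi_t$, the first noise and $S_1=-\rho M^\top$. Then $W_1\le\rho U^2$ and $f_t=(\hat\nu_t-M\psi_t)/(1+q_t)$ with $q_t\le1$. Hence $\sum_t\|\hat\nu_t-M\psi_t\|^2\le c\rho\Gamma$.

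The vector $d_t=\nu_t-\hat\nu_t$ is predictable for both filtrations, and

$$d_t=(\phi_t-M\psi_t)-(\phi_t-\nu_t)+(M\psi_t-\hat\nu_t).$$

Take inner products with $d_t$ and sum. Use (3) with $\lambda=\frac14$ on the first two terms and Young's inequality on the third. This gives $\sum\|d_t\|^2\le\frac34\sum\|d_t\|^2+c\rho\Gamma$. Thus $\sum_t\|\nu_t-M\psi_t\|^2\le c\rho\Gamma$. Applying (7) to the empirical distribution with $M'=M$ proves the first bound, outside probability $3e^{-\iota}$.

*The per-episode determinants.* Let $\bar M_t=\mathbb E_tM$. Let $\bar M_t'$ be the posterior mean of $M$ just before $\phi_t$ is drawn. Then $\|\nu_t-\bar M_t'\psi_t\|\le(1+U)/\sqrt T$. Put $\Delta_t=\mathbb E_t\|\bar M_t'-\bar M_t\|^2_{\rm HS}$. By (7) with $M'=\bar M_t$,

$$\log\det(T\Omega_t/\rho)\le6(1+U^2)\gamma_k+2(1+U)^2+2T\Delta_t .$$

Orthogonality of martingale increments gives $\mathbb E_t\sum_{j\ge t}\Delta_j\le U^2$. Successive conditioning then yields Khasminskii's bound

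$$\mathbb E\Big(\sum_t\Delta_t\Big)^n\le n!\,\mathbb E\sum_{t_1\le\dots\le t_n}\Delta_{t_1}\cdots\Delta_{t_n}\le n!\,U^{2n}.$$

Summing the exponential series shows that $\sum_t\Delta_t\le2U^2\iota$ outside probability $2e^{-\iota}$. This proves the second bound.

**Step 4: The residuals.** Let $S=\sum_tx_t\langle\xi,X_t\rangle$, $S'=\sum_tx_t(X_t-x_t)^\top$ and $\Lambda=\Lambda_{T+1}$. Then

$$\sum_t\langle\xi,x_t\rangle^2=\langle\xi,S\rangle-\langle\xi,S'\xi\rangle\le\|\xi\|_\Lambda\big(\|\Lambda^{-1/2}S\|+D\|\Lambda^{-1/2}S'\|_{\rm HS}\big).$$

Apply Lemma B.1 to (N2) and to (N1), with $S_1=0$. Outside a further probability $2e^{-\iota}$, the bracket is at most $cD\sqrt\Gamma$. Hence $\|\xi\|_\Lambda^2\le\rho D^2+cD\sqrt\Gamma\,\|\xi\|_\Lambda$. This gives $\|\xi\|_\Lambda^2\le cD^2\Gamma$, and the third bound follows. ∎

## C PROOF OF LEMMA 3.4

Fix a history $\tau$ and write $u=u_0$. Since the initial state is fixed, $\omega_t(\tau)$ and $\omega_t(\tau,s)$ are posterior means of fixed random variables. They are therefore martingales in $t$.

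Let $q_t(s)$ be the predictive transition probability from $\tau$ to $s$. Put $m_0(s)=1/|\mathcal S_0|$ and $m_t(s)=\max\{m_{t-1}(s),q_t(s)\}$. Define

$$K_t=\sum_sm_t(s),\qquad E_t=\sum_sq_t(s)\log\frac1{m_t(s)},\qquad E_t'=\sum_sq_t(s)\log\frac1{m_{t-1}(s)} .$$

Then $K_0=1$ and $0\le E_t\le E_t'\le u$. Whenever $m_t(s)>m_{t-1}(s)$ we have $m_t(s)=q_t(s)$. The inequality $y-x\le y\log(y/x)$ therefore gives $K_t-K_{t-1}\le E_t'-E_t$. Also $\log\frac{u+E_t'}{u+E_t}\ge\frac{E_t'-E_t}{2u}$. Together these imply

$$Z_t:=\omega_t(\tau)(u+E_t)e^{K_t/(2u)}\le\Big(u\,\omega_t(\tau)+\sum_s\omega_t(\tau,s)\log\frac1{m_{t-1}(s)}\Big)e^{K_{t-1}/(2u)} .$$

For $t\ge2$, the right side has conditional mean $Z_{t-1}$ given $\mathcal F_{t-1}$. For $t=1$ it is at most $2ue^{1/(2u)}$. By Ville's inequality for nonnegative supermartingales, $\max_tZ_t\le2ue^{u+1/(2u)}$ outside probability $e^{-u}$. On this event,

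$$\omega_t(\tau)\ge e^{-u}\quad\Longrightarrow\quad K_t\le1+2u(2u+\log2)\le9u^2 .$$

There are at most $HN^H$ histories, so this holds for all of them outside probability $He^{-\iota}$.

Now let $\tau'$ extend $\tau$ by a state $s$ and the action that $\pi$ prescribes, and suppose $\omega^*(\tau')\ge e^{-u}$. This maximum is attained no later than the last time $t^*$ at which $\omega_t(\tau)\ge e^{-u}$. Hence $\omega^*(\tau')\le\omega^*(\tau)m_{t^*}(s)$. The sum over such extensions is at most $9u^2\omega^*(\tau)$. The sum in the lemma equals one for $h=1$, so induction completes the proof. ∎

## D PROOF OF THEOREM 5.1

By Proposition 4.1, it suffices to analyze the algorithm under a finitely supported prior. Write $\mathcal R=DH\sqrt{J\Gamma T}$, so that $DHJ/\eta=\mathcal R$. We intersect all events below with those of Lemma 3.2. Steps 1 to 3 construct policies $\tilde\pi_t$, used only in the analysis, for which

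$$\sum_t\bar{\mathbb E}_t^{\pi^\circ}\sum_h\big[r_h+\langle\xi_h,x_h\rangle\big]\le\sum_tG_t(\tilde\pi_t)+c\mathcal R. \tag{8}$$

**Step 1: A blurred comparator for case (a).** Put $K=D\sqrt{J/L}$. Let $g_{t,h}$ be i.i.d. standard Gaussians, independent of the environment and of the entire interaction. Define

$$m_{t,h}=\langle\xi_h,x_{t,h}\rangle,\qquad y_{t,h}=m_{t,h}+Kg_{t,h},\qquad\tilde\xi_{t,h}=\Lambda_{t,h}^{-1}\sum_{j<t}x_{j,h}y_{j,h}.$$

We claim that, outside probability $HTe^{-\iota}$, for all $t$, $h$ and all policies $\pi$,

$$\bar{\mathbb E}_t^\pi\big|\langle\tilde\xi_{t,h}-\xi_h,x_h\rangle\big|\le\tfrac b2\,\bar{\mathbb E}_t^\pi\|x_h\|_{\Lambda_{t,h}^{-1}}+K/T. \tag{9}$$

Fix $t,h$ and write $\Lambda=\Lambda_{t,h}$. We have

$$\tilde\xi_{t,h}-\xi_h=-\rho\Lambda^{-1}\xi_h+K\Lambda^{-1/2}n,\qquad n=\Lambda^{-1/2}\sum_{j<t}x_{j,h}g_{j,h}.$$

Paired with a vector $x$, the first term contributes at most $D\sqrt\rho\,\|x\|_{\Lambda^{-1}}$. Given the entire interaction, $n$ is centered Gaussian with covariance $I-\rho\Lambda^{-1}\preceq I$. The trace of this covariance is at most $\log\det(\Lambda/\rho)\le c\Gamma$.

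If $L=\Gamma$, Gaussian concentration gives $\|n\|\le c\sqrt L$ outside probability $e^{-\iota}$.

If $L=H\log A+\iota$, define the excess

$$e(\tau)=\big(|\langle n,\Lambda^{-1/2}x_t(\tau)\rangle|-2\sqrt L\,\|x_t(\tau)\|_{\Lambda^{-1}}\big)_+ .$$

A standard Gaussian satisfies $\mathbb E(|g|-\lambda)_+\le e^{-\lambda^2/2}$, and $\|x_t(\tau)\|_{\Lambda^{-1}}\le1$. So $e(\tau)$ has conditional mean at most $e^{-2L}$. Since $\sum_{|\tau|=h}\omega_t(\tau)=A^h$, the sum $\sum_{|\tau|=h}\omega_t(\tau)e(\tau)$ has mean at most $e^{-2\iota}$. It is at most $1/T$ outside probability $e^{-\iota}$, and it dominates $\bar{\mathbb E}_t^\pi e(\tau_h)$ for every $\pi$.

In both cases (9) follows for $c_1$ large enough, because $D\sqrt\rho\le D\sqrt J=K\sqrt L$.

Let $\tilde\pi_t$ maximize $\bar{\mathbb E}_t^\pi\sum_h[r_h+\langle\tilde\xi_{t,h},x_h\rangle+\frac b2\|x_h\|_{\Lambda_{t,h}^{-1}}]$, with a fixed rule for ties. Put $v_{t,h}=\bar{\mathbb E}_t^{\tilde\pi_t}x_h$. Apply (9) to $\pi^\circ$, then the optimality of $\tilde\pi_t$, then (9) to $\tilde\pi_t$. This gives

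$$\bar{\mathbb E}_t^{\pi^\circ}\sum_h[r_h+\langle\xi_h,x_h\rangle]\le\bar{\mathbb E}_t^{\tilde\pi_t}\sum_h\big[r_h+b\|x_h\|_{\Lambda_{t,h}^{-1}}\big]+\sum_h\langle\xi_h,v_{t,h}\rangle+\frac{2HK}T. \tag{10}$$

**Step 2: A change of measure for case (a).** Let $\mathbb P$ be the joint law of the environment, the interaction and the array $y$. Let $\mathbb Q$ give the environment and the interaction the same law, but make the entries of $y$ i.i.d. $N(0,K^2)$ and independent of both. Then

$$\log\frac{d\mathbb P}{d\mathbb Q}=\sum_{t,h}\frac{m_{t,h}^2}{K^2}+\sum_{t,h}\Big(\frac{m_{t,h}g_{t,h}}K-\frac{m_{t,h}^2}{2K^2}\Big).$$

The exponential of the second sum has $\mathbb P$-mean one, so that sum is at most $\iota$ outside probability $e^{-\iota}$. By Lemma 3.2, the first sum is at most $cH\Gamma L/J\le cJ$. Since $\iota\le J$, the log-likelihood ratio is at most $c_2J$ on these events, for an absolute constant $c_2$.

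For each $h$, apply Theorem 3.3 to $(v_{t,h})_t$ with $u=c_2J+\iota$. The vector $v_{t,h}$ is a function of the learner's observations in $\mathcal F_t$ and of the entries of $y$ from episodes before $t$.

- Under $\mathbb Q$, conditionally on $y$, it is $\mathcal F_t$-measurable. Thus $\mathbb Q(\mathcal E_1^c)\le e^{-u}$, and
$$\mathbb P\big(\mathcal E_1^c\cap\{\log d\mathbb P/d\mathbb Q\le c_2J\}\big)\le e^{c_2J-u}=e^{-\iota}.$$
- Under $\mathbb P$, it is determined by $\mathcal F_t$, the environment and $g$. Thus $\mathbb P(\mathcal E_2^c)\le e^{-\iota}$.

By (4) and Jensen's inequality,

$$\sum_t\langle\xi_h,v_{t,h}\rangle\le\frac{cDJ}\eta+\beta\sum_t\bar{\mathbb E}_t^{\tilde\pi_t}\|x_h\|^2_{\Omega_{t,h}^{-1}} .$$

Summing (10) over $t$ and using $HK\le\mathcal R$ proves (8) in case (a).

**Step 3: One bound per history for case (b).** Here $\tilde\pi_t=\pi^\circ$. For each history $\tau$ of length $h\le H-1$, and each power of two $m\in[e^{-u_0},1]$, define

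$$v_t=\frac{\omega_t(\tau)}m\,\mathbf 1\{e^{-u_0}\le\omega_t(\tau)\le m\}\,x_t(\tau).$$

These vectors are $\mathcal F_t$-measurable. Apply Theorem 3.3 to all these sequences with $u=2u_0$. There are at most $3u_0HN^H$ of them, so the total failure probability is at most $3He^{-\iota}$.

If $\omega^*(\tau)\ge e^{-u_0}$, take the smallest admissible $m\ge\omega^*(\tau)$, so that $m\le2\omega^*(\tau)$. Multiply (4) by $m$ and use $\omega_t(\tau)^2/m\le\omega_t(\tau)$. This gives

$$\sum_{t:\ \omega_t(\tau)\ge e^{-u_0}}\omega_t(\tau)\langle\xi_h,x_t(\tau)\rangle\le\frac{2\omega^*(\tau)D(\rho+8u_0)}\eta+\beta\sum_t\omega_t(\tau)\|x_t(\tau)\|^2_{\Omega_{t,h}^{-1}} .$$

Sum over such $\tau\sim\pi^\circ$. By Lemma 3.4, the first terms on the right total at most $16DJ/\eta$. The omitted pairs $(t,\tau)$ contribute at most $DTN^He^{-u_0}\le D$. Summing over $h\le H-1$ and recalling that $\xi_H=0$ proves (8) in case (b).

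**Step 4: Summing the bonuses.** Proposition 3.1, (8) and (5) give

$$\sum_tV_1^*(s_{1,t})\le\sum_tG_t(p_t)+c\mathcal R+2(H-1)T\varepsilon .$$

We bound the three parts of $\sum_tG_t(p_t)$.

*The quadratic bonus.* We have

$$\bar{\mathbb E}_t^{p_t}\|x_h\|^2_{\Omega_{t,h}^{-1}}=\operatorname{tr}\big(\Sigma_{t,h}(p_t)\Omega_{t,h}^{-1}\big)\le\log\det(T\Omega_{t,h}/\rho).$$

By Lemma 3.2, the total is at most $c\beta HT\Gamma\le c\mathcal R$.

*The linear bonus.* The numbers $q_t=\|x_{t,h}\|^2_{\Lambda_{t,h}^{-1}}$ lie in $[0,1]$, and $\sum_tq_t\le2\log\det(\Lambda_{T+1,h}/\rho)\le c\Gamma$. By the Azuma–Hoeffding and Cauchy–Schwarz inequalities, $\sum_t\mathbb E_t\sqrt{q_t}\le c\sqrt{\Gamma T}$ outside probability $e^{-\iota}$ for each $h$. The total is at most $cbH\sqrt{\Gamma T}\le c\mathcal R$.

*The rewards.* The rounded return of episode $t$ lies in $[0,H]$. Its mean given $\mathcal F_t$ is $\bar{\mathbb E}_t^{p_t}\sum_hr_h$. Its mean given the environment, the full past, $s_{1,t}$ and $\pi_t$ is at most $V_1^{\pi_t}(s_{1,t})+H/\sqrt T$. Two applications of the Azuma–Hoeffding inequality give, outside probability $2e^{-\iota}$,

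$$\sum_t\bar{\mathbb E}_t^{p_t}\sum_hr_h\le\sum_tV_1^{\pi_t}(s_{1,t})+cH\sqrt{T\iota}.$$

Hence $R(T)\le c\mathcal R+2(H-1)T\varepsilon$. In either case the failure probabilities total at most $20HTe^{-\iota}=\delta$. ∎

## E PROOF OF THEOREM 5.2

**The MDPs.** The actions are $1,\dots,d$. The states are the $d\times d$ matrices $W=(v_1,\dots,v_d)$ with $\|W\|_{\rm op}\le3$, together with one extra state $\star$. The only reward is $1$, received at $\star$ in step 2.

At step 1, the pair $(W,i)$ leads to $\star$ with probability $\frac12+\langle\theta,v_i\rangle/\sqrt{2\pi}$, and otherwise to the zero matrix. The unknown vector satisfies $\|\theta\|\le2d/\sqrt T$. At step 2, every pair leads to the zero matrix.

Take $\psi(W,i)=(1,v_i/3)/\sqrt2$ and $\phi(s)=\mathbf 1\{s=\star\}$. For $\psi$ and for the transitions, treat $\star$ as the zero matrix. The first two properties in the theorem then hold for large $d$.

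**An auxiliary Gaussian game.** Put

$$\sigma^2=d/T,\qquad m=\lceil20\sqrt d\,\rceil,\qquad n=\lfloor T/m\rfloor,\qquad\kappa^2=1/(2m).$$

Draw $\theta\sim N(0,\sigma^2I)$. The game has $m$ phases of $n$ rounds, and each phase uses a single matrix $W$. Playing $i$ reveals $Y\sim N(\langle\theta,v_i\rangle,1)$.

Suppose the posterior of $\theta$, given everything revealed before a phase, is $N(\bar\theta,S)$. Put $\zeta=S^{-1/2}(\theta-\bar\theta)$. The adversary draws a uniform index $i^*$ and a standard Gaussian vector $g$, and sets

$$v_{i^*}=\big(\kappa\zeta+\sqrt{1-\kappa^2}\,g\big)/\sqrt d .$$

The other columns are independent $N(0,I/d)$ vectors. The index $i^*$ is revealed at the end of the phase.

The posterior is then Gaussian again, with precision $S^{-1}/(1-\kappa^2)+\sum v_av_a^\top$, where the sum is over the plays of the phase. In particular, $S\preceq\sigma^2I$ in every phase.

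Each $W$ has i.i.d. $N(0,1/d)$ entries, so the standard Gaussian norm bound gives $\Pr(\|W\|_{\rm op}>3)\le e^{-d/2}$. Thus, with probability $1-o(1)$ as $d\to\infty$, all the matrices have norm at most $3$ and $\|\theta\|\le2\sigma\sqrt d$.

**The planted action is much better than the others.** If all earlier matrices have norm at most $3$, then

$$\operatorname{tr}S^{-1}\le(1-\kappa^2)^{-m}(T+9T)\le20T .$$

Jensen's inequality gives $\operatorname{tr}S^{1/2}\ge d\sigma/\sqrt{20}$. Given the earlier phases, the mean of $\langle\theta,v_{i^*}\rangle$ is therefore

$$\kappa\operatorname{tr}(S^{1/2})/\sqrt d\ \ge\ \Delta:=\kappa\sigma\sqrt{d/20}\ \asymp\ d^{1/4}\sigma .$$

Its conditional variance is at most $\|\bar\theta\|^2/d+2\sigma^2$, which has expectation at most $3\sigma^2$. The other columns are independent of $\theta$, so $\max_{i\ne i^*}\langle\theta,v_i\rangle\le4\sigma\sqrt{\log d}$ with probability $1-o(1)$. By Chebyshev's inequality, in each given phase the planted action beats all others by $\Delta/2$ with probability $1-o(1)$.

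**The learner rarely finds it.** Put $g'=\sqrt{1-\kappa^2}\,\zeta-\kappa g$. Given the earlier phases, $W$, $i^*$ and $g'$ are independent, and

$$\theta=\theta_0+\kappa\sqrt d\,S^{1/2}v_{i^*},\qquad\theta_0=\bar\theta+\sqrt{1-\kappa^2}\,S^{1/2}g' .$$

Condition also on $g'$ and on a matrix $W$ of norm at most $3$. Let $\mathbb P_i$ be the law of the phase when $i^*=i$, and let $\mathbb P_0$ be its law with parameter $\theta_0$. Then

$$\frac1d\sum_i{\rm KL}(\mathbb P_0\|\mathbb P_i)=\frac{\kappa^2}2\,\mathbb E_0\sum_t\|W^\top S^{1/2}v_{a_t}\|^2\le\frac{81\kappa^2n\sigma^2}2\le\frac{81d}{4m^2}<0.06 .$$

By Pinsker's inequality, each round plays $i^*$ with probability at most $1/d+\sqrt{0.03}+o(1)<\frac14$. So in each round, with probability at least $\frac34-o(1)$, the chosen action is $\Delta/2$ below the best one.

**Transfer to the MDP.** In the MDP, the adversary follows the same procedure. It knows $\theta$, and generates $Y$ from its Gaussian law conditioned on being positive exactly when the learner reached $\star$. It replaces $\theta$ or $W$ by zero if a norm bound fails, and uses the zero matrix in any leftover episodes.

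While the norm bounds hold, $\mu=\langle\theta,v_a\rangle$ satisfies $|\mu|\le6d/\sqrt T$. The probability that $N(\mu,1)$ is positive differs from $\frac12+\mu/\sqrt{2\pi}$ by at most $|\mu|^3$. So the two processes can be coupled to agree outside probability $o(1)+216d^3/\sqrt T=o(1)$.

Consequently, in each of the $mn\ge T/2$ episodes, the learner loses at least $\Delta/(2\sqrt{2\pi})$ with probability at least $\frac12$. Averaged over $\theta$, its expected regret is at least $cT\Delta\ge c\,d^{3/4}\sqrt T$. Some $\theta$ therefore attains this bound. ∎
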